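# Gaussian deconvolution of normal variance mixtures: a Hermite formula for the local rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Z=X+\varepsilon$, let $\varepsilon$ be standard normal and let $X$ be an independent centred normal variable whose variance is random, with unknown law $\Pi$. We assume only that $\Pi$ has a finite moment of some positive order and of some negative order. Suitably normalized Hermite coefficients of the density of $Z$ form a Hankel matrix $H$. We show that
$$\Lambda(\delta)=1\big/\big[(H+\delta I)^{-1}\big]_{00}$$
governs the estimation of the density of $X$ in $\mathbb L^1$, at each such $\Pi$. For every $\eta>0$ and large $n$, the local minimax risk is at least $\Lambda(n^{-1/2-\eta})/8$. The maximum likelihood estimator over all variance mixtures has risk at most $\Lambda(n^{-1/2}\log^5n)$, up to a constant and a power of the logarithm of this quantity. The resulting rates beat those of all deconvolution kernel estimators for Laplace, Student and symmetric stable signals. For variances in a compact interval of $(0,\infty)$, we find the minimax integrated quadratic risk up to logarithms. Its exponent is given by elliptic integrals.

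**Keywords:** Deconvolution, Hermite basis, normal variance mixture, Christoffel function, nonparametric maximum likelihood.

**Mathematics Subject Classification:** 62G05, 62G07, 62C20.

## 1 Introduction

We observe
$$Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$
where

- $(H_1)$ the $X_k$ are i.i.d. with law $P_\Pi=\int\mathcal N(0,u)\,\Pi(du)$, for an unknown probability measure $\Pi$ on $[0,\infty)$;
- $(H_2)$ the $\varepsilon_k$ are i.i.d. $\mathcal N(0,1)$;
- $(H_3)$ the two sequences are independent.

Any other known noise variance reduces to $(H_2)$ by rescaling. Write $\phi_u$ for the density of $\mathcal N(0,u)$. If $\Pi(\{0\})=0$, the densities of $X_1$ and $Z_1$ are
$$f=f_\Pi=\int\phi_u\,\Pi(du),\qquad g_\Pi=\int\phi_{1+u}\,\Pi(du).\tag{2}$$
The goal is to estimate $f$. Variance mixtures include the Laplace, Student, symmetric stable and horseshoe laws. Fitting $\Pi$ by maximum likelihood is the basis of the empirical Bayes method of Stephens (2017); see also Ignatiadis and Wager (2022).

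Under Gaussian noise, finite smoothness of $f$ gives logarithmic rates (Carroll and Hall (1988), Fan (1991)). Faster rates for super smooth $f$ were obtained by Pensky and Vidakovic (1999), Lacour (2006) and Butucea and Tsybakov (2007). They come from balancing the decay of the Fourier transforms of the signal and of the noise. Meister (2007) showed that compact support allows one to do better by extrapolation. Kim and Sen (2026) obtain a polynomial rate for a smoothed likelihood estimator of normal location mixtures. For variance mixtures with variances in $[1/v,v]$, a class denoted $\mathcal G(v)$, Belomestny *et al.* (2019) proved that the Hermite coefficients decay geometrically. Sacko (2020) deduced an almost parametric rate on $\mathcal G(v)$ for a Hermite deconvolution estimator when the noise is ordinary smooth. That result does not cover Gaussian noise, and we know of no optimal rate for variance mixtures in this case.

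We treat the Gaussian case at each individual $\Pi$ satisfying a weak moment condition. The starting point is that the Hermite coefficients of $g_\Pi$ are the moments of a positive measure. A regularized Christoffel function of this measure gives the mass that can be placed at variance zero without being detected. This yields a lower bound on the risk. Our main inequality shows that no other undetectable change of $\Pi$ is much more harmful. It follows that maximum likelihood, with no tuning, is nearly optimal at every such $\Pi$. For a Laplace signal its $\mathbb L^1$ risk is at most of order $(\log n)^{-2}$, up to an iterated logarithm, whereas kernel estimators cannot beat $(\log n)^{-1}$. On $\mathcal G(2)$, the minimax quadratic risk is $n^{-\alpha}$ up to logarithms, with $\alpha\approx0.60$, whereas the kernel exponent is at most $1/3$.

Several tools are borrowed. The link between maximal atoms and Christoffel functions is classical for exact moments (Akhiezer (1965)), and regularized Christoffel functions appear in Pauwels *et al.* (2018). Wu and Yang (2020) use nonnegative polynomials to control mixing laws. Polyanskiy *et al.* (2017) derive statistical exponents from the three-lines theorem. Brown and Grabovsky (2024) found an exponent of the same form as (10) below in the deterministic extrapolation of completely monotone functions. Our Hellinger bound follows the method of Ghosal and van der Vaart (2001) and Zhang (2009).

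Section 2 introduces the function $\Lambda$ and the estimator. Section 3 bounds the risk, computes rates and compares them with those of kernel estimators. Section 4 gives lower bounds and adaptivity. Dependent signals are considered in Section 5. Proofs are in Section 6, and the classical results they use are stated in Section 7.

## 2 Estimation procedure and Hermite basis

### 2.1 Useful tools

**2.1.1 Notations.** We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $f^*(t)=\int e^{itx}f(x)dx$. The total variation norm $\|\cdot\|_1$ of a measure is normalized to equal the $\mathbb L^1$ norm of its density. The Hellinger distance is $\mathsf h(g,g')=\|\sqrt g-\sqrt{g'}\|$. We use (2) for signed measures too. The notation $A\asymp B$ means that $A/B$ is bounded above and below by positive constants. Finally,
$$\rho(x)=x\log^{3/2}(e^2+1/x),\qquad x>0.$$
This function is increasing, and $\rho(tx)\le t\rho(x)$ for $t\ge1$.

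**2.1.2 Assumption on the mixing law.**

- $(H_4)$ There are $\theta\in(0,1]$ and $M<\infty$ such that $\int(u^\theta+u^{-\theta})\,\Pi(du)\le M$.

This excludes an atom at zero. It holds for all the laws named in the introduction. The estimator uses neither $\theta$ nor $M$.

We fix $b\in(0,\infty]$ with $\Pi([0,b])=1$. The upper bounds hold for any such $b$. For the local lower bound, $b$ will be the right endpoint of the support. Put
$$\kappa=\frac1{1+b},\qquad d(u)=(1-\kappa)u+2-\kappa,\qquad z(u)=\frac u{d(u)}.$$
Then $z(0)=0$ and $z(b)=1-\kappa$.

**2.1.3 Hermite basis.** The Hermite polynomials are defined by $\sum_jH_j(x)\xi^j/j!=e^{2x\xi-\xi^2}$. The functions $\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ form an orthonormal basis of $\mathbb L^2(\mathbb R)$, and $|\varphi_j|\le1$. Mehler's formula gives
$$\sum_{j\ge0}r^j\varphi_j(x)^2=\frac1{\sqrt{\pi(1-r^2)}}\exp\Big(-\frac{1-r}{1+r}x^2\Big),\qquad 0<r<1.\tag{3}$$

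Let $c_j=\pi^{-1/4}\sqrt{(2j)!}/(2^jj!)$, so that $c_j\le1$ and $c_j\asymp(j+1)^{-1/4}$. With $\lambda=\sqrt{1-\kappa/2}$, define
$$\psi_j(x)=c_j^{-1}e^{\kappa x^2/4}\varphi_{2j}(\lambda x)=\frac{j!}{(2j)!}H_{2j}(\lambda x)e^{-(1-\kappa)x^2/2}.$$
We have $e^{-(1-\kappa)x^2/2}\phi_{1+u}=d^{-1/2}\phi_{(1+u)/d}$, and the integral of $e^{2\lambda x\xi-\xi^2}$ against $\phi_{(1+u)/d}$ is $e^{z\xi^2}$. Comparing powers of $\xi$ gives
$$\int\psi_j\,\phi_{1+u}=z(u)^jd(u)^{-1/2},\qquad u>-1.\tag{4}$$
Hence
$$m_j(\Pi):=\mathbb E[\psi_j(Z_1)]=\int z^jd^{-1/2}\,d\Pi$$
is a moment sequence. When $b=\infty$, it is simply $\langle g_\Pi,\varphi_{2j}\rangle/c_j$.

For $\delta>0$, define
$$\Lambda_\Pi(\delta)=\inf\Big\{\sum_{i,j\ge0}p_ip_j\,m_{i+j}(\Pi)+\delta\sum_{j\ge0}p_j^2\ :\ p_0=1\Big\},\tag{5}$$
where the infimum is over finitely supported real sequences. It is the limit of $1/[(H+\delta I)^{-1}]_{00}$ along the finite sections of $H=(m_{i+j})$. The function $\Lambda_\Pi$ is nondecreasing, and
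$$\Lambda_\Pi(\delta)\ge\delta,\qquad\Lambda_\Pi(t\delta)\le t\Lambda_\Pi(\delta)\quad(t\ge1).\tag{6}$$

### 2.2 Estimation procedure

Let $\widehat\Pi$ be any measurable choice of a probability measure on $[0,\infty)$ such that
$$\sum_{k=1}^n\log g_{\widehat\Pi}(Z_k)\ge\sup_{\Pi'}\sum_{k=1}^n\log g_{\Pi'}(Z_k)-1.\tag{7}$$
The supremum runs over all probability measures on $[0,\infty)$. This is the estimator of Kiefer and Wolfowitz (1956). We estimate $P_\Pi$ by $\widehat P=P_{\widehat\Pi}$.

The measure $\widehat P$ may have an atom at zero. For quadratic loss we therefore use its Hermite projection
$$\widehat f=\sum_{j=0}^{m-1}\widehat a_j\varphi_j,\qquad\widehat a_j=\int\varphi_j\,d\widehat P,\qquad m=\lceil\log^2n\rceil.\tag{8}$$

## 3 Risk study of the estimator

### 3.1 Risk bound for a given mixing law

The main step is a deterministic inequality. It makes no assumption on the competing law $\Pi'$.

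**Theorem 3.1.** *Let $\Pi$ satisfy $(H_4)$ and let $0<\delta\le e^{-8}$. Every probability measure $\Pi'$ on $[0,\infty)$ with $\mathsf h(g_{\Pi'},g_\Pi)\le\delta$ satisfies*
$$\|P_{\Pi'}-P_\Pi\|_1\le C\rho\Big(\Lambda_\Pi\big(\delta\log^3(1/\delta)\big)\Big),$$
*where $C$ depends only on $(b,\theta,M)$.*

**Theorem 3.2.** *Under $(H_1)$–$(H_4)$, for $n\ge2$,*
$$\big(\mathbb E\|\widehat P-P_\Pi\|_1^2\big)^{1/2}\le C\rho\Big(\Lambda_\Pi\big(n^{-1/2}\log^5n\big)\Big),$$
*where $C$ depends only on $(b,\theta,M)$.*

### 3.2 Rates of convergence

For $0<a<b<\infty$, put
$$\alpha(a,b)=1-\frac{I(x,k)}{I(1,k)},\qquad I(x,k)=\int_0^x\frac{dy}{\sqrt{(1-y^2)(1-k^2y^2)}},\tag{9}$$
with
$$x=\frac{2b+1-a}{(1+a)(2b+1)},\qquad k=\frac{1+a}{2b+1-a}.$$
For $b=\infty$ we take the limit,
$$\alpha(a,\infty)=\frac2\pi\arccos\frac1{1+a}.\tag{10}$$
These exponents satisfy
$$\frac a{1+a}<\alpha(a,\infty)\le\alpha(a,b)<1.\tag{11}$$

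**Proposition 3.3.** *Let $L=\log(1/\delta)$. The following statements hold as $\delta\to0$.*

*(i) For every $\Pi$ and every $r>0$, $\Lambda_\Pi(\delta)\le\Pi([0,r))+8\delta^{\alpha(r,\infty)}$. This holds for all $\delta<1$.*

*(ii) If $\Pi$ has finite support in $(0,\infty)$, then $\Lambda_\Pi(\delta)\asymp\delta$.*

*(iii) If $\Pi$ is carried by $[a,b]$, with $0<a<b\le\infty$, then $\Lambda_\Pi(\delta)\le C(a,b)\,\delta^{\alpha(a,b)}$. If $\Pi$ also has a density bounded away from zero on compact subsets of $(a,b)$, then $\Lambda_\Pi(\delta)=\delta^{\alpha(a,b)+o(1)}$.*

*(iv) If near zero $\Pi$ has a density $\varpi$ with $-\log\varpi(u)\asymp u^{-\gamma}$, $\gamma>0$, then $-\log\Lambda_\Pi(\delta)\asymp L^{2\gamma/(2\gamma+1)}$.*

*(v) If near zero $\Pi$ has a density $\varpi(u)\asymp u^{s-1}$, $s>0$, then $\Lambda_\Pi(\delta)\asymp L^{-2s}$.*

Student laws fall under (iv) with $\gamma=1$. Symmetric stable laws of index $r<2$ fall under (iv) with $\gamma=r/(2-r)$. The Laplace and horseshoe laws fall under (v), with $s=1$ and $s=1/2$.

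Table 1 collects the resulting rates. Its last column bounds the risk of $\widehat P$. By Theorem 4.1 below, it is also the order of the local minimax risk.

| Mixing law | Lower bound for kernel estimators | Maximum likelihood |
|---|---|---|
| (ii), smallest atom $a$ | $n^{-a/(2+2a)}$ | $n^{-1/2+o(1)}$ |
| (iii), positive density | $n^{-a/(2+2a)+o(1)}$ | $n^{-\alpha(a,b)/2+o(1)}$ |
| (iv) | $\exp(-C(\log n)^{\gamma/(\gamma+1)})$ | $\exp(-c_n(\log n)^{2\gamma/(2\gamma+1)})$, $c_n\asymp1$ |
| (v) | $(\log n)^{-s}$ | $(\log n)^{-2s}$, up to $(\log\log n)^{3/2}$ |

Table 1. Rates in $\mathbb L^1$ under $(H_1)$–$(H_4)$, in the cases of Proposition 3.3.

### 3.3 Comparison with kernel estimators

A deconvolution kernel estimator has Fourier transform
$$\check f^*(t)=K(t)\,e^{t^2/2}\,\frac1n\sum_{k=1}^ne^{itZ_k}.$$
We allow any deterministic $K$, even one that depends on $n$ and $f$. With $V(t)=(e^{t^2}-f^*(t)^2)/n$,
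$$\mathbb E|\check f^*(t)-f^*(t)|^2=|1-K(t)|^2f^*(t)^2+|K(t)|^2V(t)\ge\tfrac12\min\big(f^*(t)^2,V(t)\big).\tag{12}$$
Since $\|\check f-f\|_1\ge|\check f^*(t)-f^*(t)|$, we get
$$\big(\mathbb E\|\check f-f\|_1^2\big)^{1/2}\ge\tfrac12\sup_{t\ge1}\min\big(f^*(t),\,n^{-1/2}e^{t^2/2}\big).$$

Now use $f^*(t)\ge e^{-rt^2/2}\,\Pi([0,r])$. In cases (ii) and (iii), take $t^2=(\log n)/(1+a)$ and $r$ equal or close to $a$. In cases (iv) and (v), take $t^2=\log n$, with $r=t^{-2/(\gamma+1)}$ and $r=t^{-2}$ respectively. This gives the middle column of Table 1. Maximum likelihood is faster in every row.

## 4 Optimality and adaptation

We measure the difficulty at $\Pi$ by its hardest alternative, following Donoho and Liu (1991) and Cai and Low (2015):
$$R_n(\Pi)=\sup_{\Pi'}\ \inf_{\widetilde P}\ \max_{Q\in\{\Pi,\Pi'\}}\mathbb E_Q\|\widetilde P-P_Q\|_1.$$
The infimum is over all estimators, and these may depend on both $\Pi$ and $\Pi'$. We call $R_n(\Pi)$ the local minimax risk.

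**Theorem 4.1.** *Assume $(H_1)$–$(H_4)$, and let $b$ be the right endpoint of the support of $\Pi$. For every $\eta>0$ and all $n\ge n_0(\Pi,\eta)$,*
$$\tfrac18\Lambda_\Pi\big(n^{-1/2-\eta}\big)\le R_n(\Pi)\le C\rho\Big(\Lambda_\Pi\big(n^{-1/2}\log^5n\big)\Big).$$
*The lower bound holds even if $\Pi'$ is required to have compact support in $(0,\infty)$.*

**Corollary 4.2.** *Assume $(H_1)$–$(H_4)$. For every $\eta\in(0,1)$ and all large $n$,*
$$\mathbb E\|\widehat P-P_\Pi\|_1\le C(\Pi)\,\rho\big(R_{\lfloor n^{1-\eta}\rfloor}(\Pi)\big).$$

To see this, apply the lower bound with sample size $n'=\lfloor n^{1-\eta}\rfloor$ and parameter $\eta/2$. For large $n$ we have $n'^{-(1+\eta)/2}\ge n^{-1/2}\log^5n$, so Theorem 3.2 applies.

Thus, up to the logarithm in $\rho$, maximum likelihood with $n$ observations matches the two-point benchmark with $n^{1-\eta}$ observations, at every $\Pi$ satisfying $(H_4)$.

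The alternatives in Theorem 4.1 put mass at very small variances. The next result shows that the exponent does not change when the variances are known to lie in a compact interval. Let $\mathcal G_{a,b}=\{f_\Pi:\Pi([a,b])=1\}$, so that $\mathcal G(v)=\mathcal G_{1/v,v}$.

**Theorem 4.3.** *Assume $(H_1)$–$(H_3)$. Let $0<a<b<\infty$ and $\alpha=\alpha(a,b)$. There are $c,C>0$, depending only on $(a,b)$, such that for large $n$,*
$$\frac{c\,n^{-\alpha}}{\log^4n}\le\inf_{\widetilde f}\sup_{f\in\mathcal G_{a,b}}\mathbb E\|\widetilde f-f\|^2\le\sup_{f\in\mathcal G_{a,b}}\mathbb E\|\widehat f-f\|^2\le Cn^{-\alpha}\log^{15}n.$$

The estimator (8) does not use $a$ or $b$. For comparison, integrating (12) at $f=\phi_a$ shows that kernel estimators have maximal risk at least $n^{-a/(1+a)+o(1)}$ on $\mathcal G_{a,b}$. By (11), they lose a power of $n$.

## 5 Concluding remarks: the dependent case

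Under $(H_1)$–$(H_4)$, the function (5) describes the local risk in the nearly parametric, polynomial, intermediate and logarithmic regimes. Two gaps remain between the bounds of Theorem 4.1: a factor $n^{o(1)}$ in the argument of $\Lambda_\Pi$, and the logarithm in $\rho$. We have not optimized the powers of the logarithms.

Theorem 3.1 concerns marginal laws only, so the upper bounds extend to dependent signals. For projection estimators, such extensions are due to Comte *et al.* (2008) and Sacko (2020). Let $\beta_q$ be the $\beta$-mixing coefficient between $\sigma(X_k,k\le0)$ and $\sigma(X_k,k\ge q)$. Replace $(H_1)$ by

- $(H_1')$ the process $(X_k)_{k\in\mathbb Z}$ is strictly stationary with marginal law $P_\Pi$, and $\beta_q\le Be^{-q/B}$ for some $B>0$.

**Proposition 5.1.** *Theorem 3.2 and the upper bound of Theorem 4.3 hold with $(H_1')$ in place of $(H_1)$, for the same estimators. The constants then also depend on $B$.*

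This covers geometrically mixing stochastic volatility models with Gaussian innovations, provided the law of the conditional variance satisfies $(H_4)$.

## 6 Proofs

Let $D=\{u\in\mathbb C:|z(u)|<1\}$. If $b<\infty$, this is the disc with centre $b$ and radius $1+b$, and $D\cap\mathbb R_+=[0,2b+1)$. If $b=\infty$, it is the half-plane $\operatorname{Re}u>-1$. In both cases $D$ contains the unit disc, and $\operatorname{Re}d>1$ on $D$.

We identify functions of $u\in D$ with functions of $z$ in the unit disc, and write $\|\cdot\|_D$ for the supremum norm. Let $\mathcal H$ be the set of bounded analytic functions on $D$ that are real on the real axis. Throughout, $L=\log(1/\delta)$.

### 6.1 Three analytic lemmas

**Lemma 6.1.** *Let*
$$\Lambda^\infty(\delta)=\inf\Big\{\int p^2d\Pi+\delta\|p\|_D^2\ :\ p\in\mathcal H,\ p(0)=1\Big\}.$$
*Then $\Lambda_\Pi\le\Lambda^\infty\le2\sqrt2\,\Lambda_\Pi$.*

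*Proof.* For $p=\sum p_jz^j$, the expression in (5) is $\int p^2d^{-1/2}d\Pi+\delta\sum p_j^2$.

Given $p\in\mathcal H$, approximate $p(rz)$ by its Taylor polynomials and let $r\uparrow1$. Since $\sum p_j^2\le\|p\|_D^2$ and $d\ge1$ on $\mathbb R_+$, dominated convergence gives the first inequality.

Conversely, let $p$ be a real polynomial in $z$ with $p(0)=1$, and put $A^2=\sum p_j^2$. Let $O$ be the outer function with $O(0)>0$ and boundary modulus $\max(1,|p|/A)$. It is real on the real axis, and $|O|\ge1$. By Jensen's inequality, $O(0)^2$ is at most the mean of $|O|^2$ on the circle, which is at most $2$. The function
$$\widetilde p=O(0)\,\frac pO\,\Big(\frac{d(0)}d\Big)^{1/4}$$
belongs to $\mathcal H$ and equals $1$ at $0$. It satisfies $\|\widetilde p\|_D^2\le2\sqrt2A^2$, and $\widetilde p^{\,2}\le2\sqrt2\,p^2d^{-1/2}$ on $D\cap\mathbb R_+$. □

The next lemma uses Beurling's idea of rotating zeros onto a radius (see Garnett and Marshall (2005)).

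**Lemma 6.2.** *Let $q\in\mathcal H$ be nonnegative on $D\cap\mathbb R_+$, with $q(0)=1$. There is $p\in\mathcal H$ with $p(0)=1$ such that*
$$\|p\|_D^2\le\|q\|_D,\qquad p^2\le q\ \text{ on }D\cap\mathbb R_+,\qquad|p|\ge1\ \text{ on }D\cap\{\operatorname{Re}u\le0\}.$$

*Proof.* Work in the variable $z$. By (A1) of Section 7,
$$|q(z)|=\|q\|_D\,e^{-v(z)}\prod_\zeta B_\zeta(z),\qquad B_\zeta(z)=\Big|\frac{z-\zeta}{1-\bar\zeta z}\Big|,$$
where $\zeta$ runs over the zeros of $q$ and $v\ge0$ is harmonic. Put $v_0=v(0)$.

Nonreal zeros come in conjugate pairs, and zeros in $(0,1)$ have even multiplicity. So the zeros outside $(-1,0)$ can be grouped in pairs of equal modulus. Let $r_1,r_2,\dots$ be these moduli, one for each pair, and set
$$p(z)=\exp\Big(-\frac{v_0z}{1-z}\Big)\prod_i\frac{r_i-z}{r_i(1-r_iz)}.$$
We have $\operatorname{Re}(z/(1-z))>-1/2$ and $1=q(0)=\|q\|_De^{-v_0}\prod|\zeta|$. Therefore $\|p\|_D^2\le e^{v_0}\prod r_i^{-2}\le\|q\|_D$.

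Let $x\in[0,1)$. The identity
$$1-B_\zeta(x)^2=\frac{(1-|\zeta|^2)(1-x^2)}{|1-\bar\zeta x|^2}$$
shows that $B_\zeta(x)\ge B_{|\zeta|}(x)$. For negative $\zeta$ we also have $B_\zeta(x)\ge|\zeta|$. Harnack's inequality gives $v(x)-v_0\le2v_0x/(1-x)$. Hence
$$q(x)=e^{-(v(x)-v_0)}\prod_\zeta\frac{B_\zeta(x)}{|\zeta|}\ge p(x)^2.$$

Finally, let $\operatorname{Re}u\le0$ and $u\ne0$. Then $\operatorname{Re}(1/z)=1-\kappa+(2-\kappa)\operatorname{Re}(1/u)\le1$, that is, $\operatorname{Re}z\le|z|^2$. So the exponential factor has modulus at least one. The other factors do too, because
$$|r-z|^2-r^2|1-rz|^2=(1-r^2)\big((1+r^2)|z|^2-2r\operatorname{Re}z\big)\ge0.\qquad\square$$

For a real signed measure $\nu$ on $\mathbb R_+$, put
$$W_\nu(w)=\int\frac w{u-w}\,\nu(du),\qquad w\notin\mathbb R_+.$$

**Lemma 6.3.** *Let $\nu$ be carried by $[1/U,U]$, with $U\ge1$ and $\|\nu\|_1\le2$. Let $\ell\ge2$ and $A\ge e^{-\ell}$. Suppose that $|W_\nu|\le A$ on a ray $\arg w=\vartheta$, where $\pi/2\le\vartheta\le\pi/2+1/\ell$. Let $F$ be analytic on $\operatorname{Re}w>0$, with $|F|\le1$ for $|\arg w|\le\pi/2-1/\ell$. Then, with an absolute constant $C$,*
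$$\Big|\int F\,d\nu\Big|\le CA(\ell+\log U).$$

*Proof.* We have $|W_\nu|\le3$ for $\pi/4\le\arg w\le\pi$. The three-lines theorem in the variable $\log w$ gives, on the ray $\arg w=\pi/2-1/\ell$,
$$|W_\nu|\le3^tA^{1-t},\qquad t=\frac{\vartheta-\pi/2+1/\ell}{\vartheta-\pi/4}\le\frac8{\pi\ell}.$$
Since $A^{-t}\le e^{\ell t}$, this is at most $CA$. The same bound holds on the conjugate ray.

Letting $w\to\infty$ along $\arg w=\vartheta$ gives $|\nu(\mathbb R_+)|\le A$. On $|w|=e^{-\ell}/U$ we have $|W_\nu|\le3e^{-\ell}$. On $|w|=e^\ell U$ we have $|W_\nu+\nu(\mathbb R_+)|\le3e^{-\ell}$.

Let $\Gamma$ be the boundary of the region $\{|\arg w|\le\pi/2-1/\ell,\ e^{-\ell}/U\le|w|\le e^\ell U\}$. We have shown that $|W_\nu|\le CA$ on $\Gamma$. Cauchy's formula gives
$$\int F\,d\nu=-\frac1{2\pi i}\int_\Gamma F(w)W_\nu(w)\,\frac{dw}w,$$
and $\int_\Gamma|dw|/|w|\le4(\ell+\log U)+2\pi$. □

### 6.2 Proof of Theorem 3.1

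Constants here depend only on $(b,\theta,M)$. Let $\nu=\Pi'-\Pi$, and let $\nu_D$ be its restriction to $D$.

**Lemma 6.4.** *Under the assumptions of Theorem 3.1, $\Pi'(\mathbb R_+\setminus D)\le C\delta L^2$. Moreover, every bounded analytic function $q$ on $D$ satisfies*
$$\Big|\int q\,d\nu_D\Big|\le C\delta L^2\|q\|_D.\tag{13}$$

We first deduce the theorem. Put $\Delta=\Lambda_\Pi(\delta L^3)$, so that $\Delta\ge\delta L^3$. We may assume $\Delta\le e^{-2}$, since the distance to be bounded is at most $2$.

Take a near minimizer for $\Lambda^\infty(\delta L^3)$ and apply Lemma 6.2 to its square. By Lemma 6.1, we obtain $p\in\mathcal H$ with
$$\int p^2d\Pi+\delta L^3\|p\|_D^2\le3\Delta,\qquad|p|\ge1\ \text{ on }D\cap i\mathbb R.$$
Since $\Pi'$ is positive, (13) with $q=p^2$ gives
$$\int p^2\,d|\nu_D|\le2\int p^2d\Pi+\int p^2d\nu_D\le C\Delta.\tag{14}$$

**Step 1.** We prove that
$$|W_\nu(w)|\le C\Delta\qquad\text{for all }w\in i\mathbb R\setminus\{0\}.\tag{15}$$
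For such $w$ and $u\ge0$, we have $|w/(u-w)|\le1$. By Lemma 6.4, it is therefore enough to bound $W_{\nu_D}$.

Suppose first that $\operatorname{dist}(w,\mathbb C\setminus D)>|w|/L$. The function
$$q_w(u)=w\,\frac{p(u)^2-p(w)^2}{u-w}$$
is analytic on $D$. It is bounded by $2L\|p\|_D^2$ where $|u-w|\ge|w|/L$, and hence on all of $D$ by the maximum principle. We have
$$p(w)^2W_{\nu_D}(w)=\int\frac w{u-w}\,p(u)^2\,\nu_D(du)-\int q_w\,d\nu_D.$$
The first term is at most $C\Delta$ in modulus, by (14). The second is at most $C\delta L^3\|p\|_D^2\le C\Delta$, by (13). Since $|p(w)|\ge1$, the bound follows.

Suppose now that $\operatorname{dist}(w,\mathbb C\setminus D)\le|w|/L$. Move $w$ outwards by a distance $|w|/4$: radially if $D$ is a disc, and to the left if $D$ is a half-plane. The new point $w_1$ satisfies $\operatorname{dist}(w_1,D)\ge|w|(1/4-1/L)$. For $u\ge0$,
$$\frac w{u-w}=\sum_{k\ge0}\frac{w(w-w_1)^k}{(u-w_1)^{k+1}}.$$
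On $\mathbb R_+$, the $k$th term is at most $\frac43\,3^{-k}$ in modulus. On $D$ it is at most $4(1-4/L)^{-k-1}$, which is bounded for $k\le L$ because $L\ge8$. Apply (13) to the terms with $k\le L$ and sum the others directly. This gives $|W_{\nu_D}(w)|\le C\delta L^3+C3^{-L}\le C\Delta$, and proves (15).

**Step 2.** Let $\ell=\log(1/\Delta)$ and $U=\Delta^{-1/\theta}$. Take real parts in (15) at $w=iy$. Since $\nu$ has total mass zero,
$$\Big|\int\frac{y^2}{u^2+y^2}\,d\nu\Big|=\Big|\int\frac{u^2}{u^2+y^2}\,d\nu\Big|\le C\Delta.$$
The two integrands are at most $(y/u)^\theta$ and $(u/y)^\theta$. Use the first with $y=1/U$ and the second with $y=U$. By $(H_4)$, both $\Pi$ and $\Pi'$ give mass at most $C\Delta$ to the complement of $[1/U,U]$. So the restriction $\nu_U$ of $\nu$ to this interval also satisfies (15).

Let $\chi$ be measurable with $|\chi|\le1$. The function $F(w)=\int\chi(x)\phi_w(x)dx$ is analytic for $\operatorname{Re}w>0$, and $|F(w)|\le(|w|/\operatorname{Re}w)^{1/2}$. On the sector of Lemma 6.3 this is at most $C\sqrt\ell$. That lemma gives $|\int F\,d\nu_U|\le C\Delta\ell^{3/2}$. Taking the supremum over $\chi$, and adding back the discarded mass, we obtain $\|P_{\Pi'}-P_\Pi\|_1\le C\Delta\ell^{3/2}\le C\rho(\Delta)$. □

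**6.2.1 Proof of Lemma 6.4.**

*Case $b=\infty$.* Here $\mathbb R_+\subset D$. Since $\|g_{\Pi'}-g_\Pi\|_1\le2\delta$, taking Fourier transforms gives
$$\Big|\int e^{-s(1+u)}\nu(du)\Big|\le2\delta,\qquad s\ge0.$$
Take $U=\delta^{-1/\theta}$ and $s=1/U$. By $(H_4)$ and the inequality $1-e^{-x}\le x^\theta$, both $\Pi$ and $\Pi'$ give mass at most $C\delta$ to $\{1+u>U\}$.

Restrict $\nu$ to $\{1+u\le U\}$, and let $\bar\nu$ be its image under $u\mapsto1+u$. The Laplace transform of $\bar\nu$ is bounded by $C\delta$ on $\mathbb R_+$. For $\operatorname{Re}w<0$, the identity $(v-w)^{-1}=\int_0^\infty e^{-s(v-w)}ds$ then gives $|W_{\bar\nu}(w)|\le C\delta|w|/|\operatorname{Re}w|$. This is at most $C\delta L$ on the ray $\arg w=\pi/2+1/L$. Lemma 6.3, with $\ell=L$ and $F(v)=q(v-1)/\|q\|_D$, proves (13).

*Case $b<\infty$.* Write $g=g_\Pi$ and $g'=g_{\Pi'}$. The set $\{x:x^2>4(1+b)L\}$ has probability at most $\delta^2$ under $g$. By the triangle inequality in $\mathbb L^2$, it has probability at most $4\delta^2$ under $g'$. If $u\ge2b+1$, its probability under $\phi_{1+u}$ is at least $c\delta/\sqrt L$. Hence $\Pi'(\mathbb R_+\setminus D)\le C\delta\sqrt L$.

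The identity $g'-g=2\sqrt g(\sqrt{g'}-\sqrt g)+(\sqrt{g'}-\sqrt g)^2$ gives
$$|m_j(\nu)|\le2\delta\Big(\int\psi_j^2g\Big)^{1/2}+\delta^2\sup|\psi_j|.$$
Since $g(x)\le(2\pi)^{-1/2}e^{-\kappa x^2/2}$, we have $\int\psi_j^2g\le c_j^{-2}$. Formula (3) with $r=1-\kappa$ gives $\sup|\psi_j|\le Cc_j^{-1}(1-\kappa)^{-j}$.

Let $J$ be the smallest integer with $(1-\kappa)^J\le\delta$. Then $J\le CL$ and $m_J(\Pi)\le\delta$. It follows that
$$\max_{j\le J}|m_j(\nu)|\le C\delta L^{1/4},\qquad m_J(\Pi)+m_J(\Pi')\le C\delta L^{1/4}.\tag{16}$$
On $\mathbb R_+\setminus D$ we have $z\ge1$, so $z^j\le z^J$ for $j\le J$. Thus the first bound in (16) also holds for $\nu_D$.

The function $qd^{1/2}$ is bounded by $C\|q\|_D$ on $D$. Write it as $\sum_{j<J}q_jz^j+z^JQ(z)$. Cauchy's estimates give $|q_j|\le C\|q\|_D$, and the maximum principle gives $\|Q\|_D\le C(J+1)\|q\|_D$. Now
$$\int q\,d\nu_D=\sum_{j<J}q_j\,m_j(\nu_D)+\int Q\,z^Jd^{-1/2}\,d\nu_D.$$
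By (16), this is at most $C\delta L^{5/4}\|q\|_D$ in modulus. □

### 6.3 Proof of Theorem 3.2 and of its dependent version

We work under $(H_1')$, which contains $(H_1)$. Put $g=g_\Pi$ and $\delta_n=C_0n^{-1/2}\log^2n$. We show that, for $C_0$ large enough,
$$\mathbb P\big(\mathsf h(g_{\widehat\Pi},g)>\delta_n\big)\le C/n.\tag{17}$$
The risk bound then follows from Theorem 3.1 and (6), since the loss is at most $2$. Small values of $n$ are absorbed in the constant.

Let $T=n^{1/\theta}$ and $\tau=1/(2Tn^2)$. Since $\mathbb E|Z_1|^{2\theta}\le1+M$, we have $\mathbb P(\max_k|Z_k|>T)\le C/n$.

We first partition the model. For each integer $i\ge0$, the function $v\mapsto\phi_v(x)$ is analytic and bounded by $1$ on the disc $|v-3\cdot2^{i-1}|\le2^i$. For $v\in[2^i,2^{i+1})$ we can therefore write
$$\phi_v(x)=\sum_{l\ge0}e_{il}(x)\,y^l,\qquad y=2^{-i}v-\tfrac32\in[-\tfrac12,\tfrac12],\qquad|e_{il}|\le1.$$
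Let $N=\lceil2\log_2(16/\tau)\rceil$. For $v\ge2^N$ we have $\phi_v\le2^{-N/2}$. So every $g_{\Pi'}$ is uniformly within $\tau/4$ of a sum $\sum_{i,l<N}y_{il}\,e_{il}$, with coefficients $y_{il}\in[-1,1]$. Group the coefficients into intervals of length $\tau/(2N^2)$. This splits the model into at most $\exp(C\log^3n)$ classes, each of diameter at most $\tau$ in the supremum norm.

In each class that contains a density at Hellinger distance more than $\delta_n$ from $g$, choose one such density $g_j$. Put $r_j=\sqrt{(g_j+\tau)/g}\;\mathbf 1_{[-T,T]}$. Then
$$\mathbb E\,r_j(Z_1)\le\int\sqrt{g_jg}+\sqrt{2T\tau}\le1-\delta_n^2/2+1/n.$$
If $\mathsf h(g_{\widehat\Pi},g)>\delta_n$ and $\max|Z_k|\le T$, then (7) implies $\prod_kr_j(Z_k)\ge e^{-1/2}$ for some $j$.

Split the indices into residue classes modulo $q=\lceil4B\log n\rceil$. The product over at least one residue class is then at least $e^{-1/2}$. By (A4), each subsample has the law of an i.i.d. sample, up to an error $n\beta_q$ on every event. Markov's inequality bounds the probability of the event just described by
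$$q\Big(\exp\big(C\log^3n+\tfrac32-\lfloor n/q\rfloor\,\delta_n^2/2\big)+n\beta_q\Big).$$
This is at most $C/n$ when $C_0$ is large, which proves (17). □

### 6.4 Proof of Proposition 3.3

By Lemma 6.1, we may work with functions in $\mathcal H$.

**6.4.1 The exponent.** Let $E=[r,r']\subset D\cap(0,\infty)$. The map $t(u)=(1+u)^{-1}-\kappa/2$ sends $D$ onto the right half-plane. It sends $E$ to an interval $[t_1,t_2]$, and $0$ to $t_0=1-\kappa/2$.

The Schwarz–Christoffel integral $\int dt/\sqrt{(t^2-t_1^2)(t^2-t_2^2)}$ maps the first quadrant onto a rectangle. The interval $[t_1,t_2]$ and the imaginary half-axis become opposite sides. By reflection in the real axis, the harmonic measure of $\partial D$ in $D\setminus E$ is an affine function on this rectangle. The substitution $y=t_2/t$ shows that its value at $u=0$ is
$$1-\frac{I(t_2/t_0,\,t_1/t_2)}{I(1,\,t_1/t_2)}.\tag{18}$$
For $E=[a,b]$ with $b<\infty$, this is $\alpha(a,b)$. For every $b\le\infty$, it tends to $\alpha(a,b)$ as $r\downarrow a$ and $r'\uparrow b$.

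The factor $(1-k^2y^2)^{-1/2}$ increases with $y$, so $I(x,k)/I(1,k)\le\frac2\pi\arcsin x$. In (9) we have $0<x<1/(1+a)$. Together with $\frac2\pi\arcsin x<x$ on $(0,1)$, this proves (11).

**6.4.2 Upper bounds.** The map $\cosh$ sends the strip $|\operatorname{Im}\zeta|<\pi/2$ onto the right half-plane, and identifies only $\zeta$ with $-\zeta$. So an even analytic function of $\zeta$ is an analytic function of $\cosh\zeta$.

(i) Put $T(u)=\cos(L\zeta/\pi)$, where $\cosh\zeta=(1+u)/(1+r)$. Then $\delta\|T\|_D^2\le1$ and $|T|\le1$ on $[r,\infty)$. On $[0,r]$,
$$T(u)=\cosh\Big(\frac L\pi\arccos\frac{1+u}{1+r}\Big),$$
which is positive and decreasing. In particular $T(0)\ge\frac12\delta^{-\alpha(r,\infty)/2}$. The choice $p=T/T(0)$ proves (i).

(ii) Take $p=\prod_i(1-z/z(u_i))$, where the $u_i$ are the atoms. The lower bound is (6).

(iii) For $b=\infty$, use (i) with $r=a$. For $b<\infty$, let $\Phi$ map $D\setminus[a,b]$ conformally onto an annulus $1<|\zeta|<R$. We choose it so that the slit corresponds to the unit circle and $\Phi(\bar u)=\overline{\Phi(u)}$. The function $\log|\Phi|/\log R$ is the harmonic measure of $\partial D$. Hence $\Phi(0)$ is real, with modulus $R^\alpha$, where $\alpha=\alpha(a,b)$.

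The two boundary values of $\Phi$ at a point of the slit are conjugate and have modulus one. So $T_k=\Phi^k+\Phi^{-k}$ extends continuously, and hence analytically, to $D$. It satisfies
$$|T_k|\le2\ \text{ on }[a,b],\qquad\|T_k\|_D\le2R^k,\qquad|T_k(0)|\ge R^{\alpha k}.$$
Take $p=T_k/T_k(0)$ and $k=\lceil L/(2\log R)\rceil$.

(iv) Use (i) with $r=L^{-2/(2\gamma+1)}$, noting that $\alpha(r,\infty)\asymp\sqrt r$ for small $r$.

(v) Fix an integer $k>s$ and put $N=L/(2k\pi)$. Take $p=\big(\sin(N\zeta)/(N\zeta)\big)^k$, where $\cosh\zeta=1+u$. Then $\delta\|p\|_D^2\le\delta e^{kN\pi}=\sqrt\delta$. On $\mathbb R_+$,
$$p(u)^2\le\min\big(1,\ C(L^2\min(u,1))^{-k}\big),$$
so that $\int p^2d\Pi\le CL^{-2s}$.

**6.4.3 Lower bounds.** Let $\Omega\subset D$ be a disc or half-plane containing $0$. Let $E\subset D\cap(0,\infty)$ be a compact interval on which $\Pi$ has a positive density $\varpi$. Consider the harmonic measure of $\Omega\setminus E$ at $0$. Let $\omega$ be its mass on $\partial\Omega$, and let $h$ be its density on $E$.

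For $p\in\mathcal H$ with $p(0)=1$, (A2) gives
$$0\le\omega\log\|p\|_D^2+\int_Eh\log p^2.$$
By Jensen's inequality,
$$\int p^2d\Pi+\delta\|p\|_D^2\ \ge\ \int_E\frac{p^2\varpi}h\,h+\omega\,\delta\|p\|_D^2\ \ge\ \delta^\omega\exp\Big(-\int_Eh\log\frac h\varpi\Big).\tag{19}$$

For (iii), take $\Omega=D$ and $E=[r,r']\subset(a,b)$. Comparison with the complement of $E$ gives $h(u)\le C((u-r)(r'-u))^{-1/2}$. So the last integral in (19) is finite, and $\Lambda_\Pi(\delta)\ge c\delta^\omega$. By (18), $\omega$ can be made arbitrarily close to $\alpha(a,b)$.

For (iv) and (v), let the assumption on $\varpi$ hold on $(0,u_0]$, with $u_0\le1$. For $r\le u_0/4$, take
$$\Omega=\{|u-r|<u_0/2\},\qquad E=[r,r+u_0/2].$$
The map $\sqrt{r-u}$ sends $\Omega\setminus E$ onto a half-disc of fixed radius, and sends $0$ to $\sqrt r$. Hence $\omega\le C\sqrt r$. Comparison with the half-plane gives
$$h(u)\le h_r(u):=\frac{\sqrt r}{\pi u\sqrt{u-r}}=\frac1r\,h_1\Big(\frac ur\Big),$$
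where $h_1$ is a probability density on $(1,\infty)$.

The last integral in (19) is therefore at most $\int_Eh_r\log^+(h_r/\varpi)$. After the substitution $u=rt$, this is at most $Cr^{-\gamma}$ in case (iv), and at most $s\log(1/r)+C$ in case (v). We obtain
$$\Lambda_\Pi(\delta)\ge c\exp(-CL\sqrt r-Cr^{-\gamma})\quad\text{and}\quad\Lambda_\Pi(\delta)\ge c\,r^se^{-CL\sqrt r}$$
respectively. Take $r=L^{-2/(2\gamma+1)}$ in the first bound and $r=L^{-2}$ in the second. □

### 6.5 Proof of Theorem 4.1

For the upper bound, fix $\Pi'$ and choose between $P_\Pi$ and $P_{\Pi'}$ by the likelihood ratio test. If $\mathsf h(g_{\Pi'},g_\Pi)\le n^{-1/2}\log^2n$, Theorem 3.1 bounds the loss. Otherwise, (A3) bounds the risk by $2\exp(-\frac12\log^4n)$, which is negligible by (6).

The lower bound follows from the next lemma.

**Lemma 6.5.** *Let $\Pi(\{0\})=0$, let $b$ be the right endpoint of the support of $\Pi$, and let $0<\xi<1/2$. For all small $\delta$, there is a probability measure $\Pi'$ with compact support in $(0,\infty)$ such that*
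$$\mathsf h(g_{\Pi'},g_\Pi)\le\delta^{1-2\xi},\qquad\|P_{\Pi'}-P_\Pi\|_1\ge\Lambda_\Pi(\delta)/2.$$

Take $\delta=n^{-1/2-\eta}$, and take $\xi$ so small that $\sqrt n\,\delta^{1-2\xi}\to0$. Then (A3) gives $R_n(\Pi)\ge\Lambda_\Pi(\delta)/8$ for large $n$. □

**6.5.1 Proof of Lemma 6.5.** Constants may depend on $\Pi$ and $\xi$. Write $\Lambda=\Lambda_\Pi(\delta)$ and $g=g_\Pi$. Let $\mathbf e_x$ denote the unit mass at $x$, and let $\mu$ be the image of $\Pi$ under $z$.

**Step 1: placing an atom at zero.** For a real polynomial $q$ in $z$, put
$$A(q)=\int q\,d\mu-\Lambda q(0)+\delta\|q\|_D.$$
If $q\ge0$ on $[0,1]$, then $A(q)\ge0$. This is clear when $q(0)=0$. Otherwise it follows from Lemmas 6.2 and 6.1, applied to $q/q(0)$.

For $F\in C[0,1]$, let $N(F)=\inf\{A(q):q\ge F\text{ on }[0,1]\}$. This is finite. Indeed, $q\ge F$ implies $q+\sup|F|\ge0$, and hence $A(q)\ge-A(\sup|F|)$. The functional $N$ is sublinear, so the Hahn–Banach theorem provides a linear functional dominated by $N$.

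Since $N(F)\le0$ for $F\le0$, this functional is a positive measure $\mu'$ on $[0,1]$. Applying the domination to $q$ and $-q$, we see that $\nu=\mu'+\Lambda\mathbf e_0-\mu$ satisfies
$$\Big|\int q\,d\nu\Big|\le\delta\|q\|_D.\tag{20}$$
Taking $q=1$ gives $\|\nu\|_1\le3$. By uniform approximation, (20) extends to the functions of $\mathcal H$ that are continuous on the closed unit disc in the variable $z$. One such function is $d^{-1/2}=\big((1-(1-\kappa)z)/(2-\kappa)\big)^{1/2}$, and it is bounded by $1$.

**Step 2: damping the large variances.** Let $K=\lceil\xi L\rceil$ and $\widetilde\nu=(1-z)^K\nu$. This measure is carried by $[0,1)$, so we may regard it as a measure in the variable $u$. Then $\Pi_1=\Pi+\widetilde\nu$ is positive and has an atom of mass at least $\Lambda$ at zero.

By (20), $|\widetilde\nu(\mathbb R_+)|\le2^K\delta\le2\delta^{1-\xi}$. Since $z^j(1-z)^K\le(K/j)^K$ on $[0,1]$, we also have
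$$|m_j(\widetilde\nu)|\le\min\big(2\delta^{1-\xi},\ 3(K/j)^K\big).$$
Splitting the sum at $j=\lceil Ke^{3/\xi}\rceil$ gives $\sum_j|m_j(\widetilde\nu)|\le CL\delta^{1-\xi}$.

**Step 3: the Hellinger distance.** For $u\in D\cap\mathbb R_+$, the even function $e^{\kappa x^2/4}\phi_{1+u}(x)$ is square integrable. By (4), its expansion in the orthonormal basis $\sqrt\lambda\,\varphi_j(\lambda x)$ is
$$e^{\kappa x^2/4}\phi_{1+u}(x)=\lambda\sum_{j\ge0}c_j\,z(u)^jd(u)^{-1/2}\,\varphi_{2j}(\lambda x).\tag{21}$$
We may integrate term by term against $\widetilde\nu$, because $\int(1-z)^{-1}d|\widetilde\nu|\le3$. This gives
$$|g_{\widetilde\nu}(x)|\le CL\delta^{1-\xi}e^{-\kappa x^2/4}.$$

Define $u_1$ by $1-z(u_1)=e^{-3/\xi}$, and put $x_0^2=6(1+u_1)L$. If $u\ge u_1$, then $(1-z)^K\le\delta^3$. If $u\le u_1$, then $\int_{|x|>x_0}\phi_{1+u}\le\delta^3$. Therefore $\int_{|x|>x_0}|g_{\widetilde\nu}|\le3\delta^3$.

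Since $b$ is the right endpoint of the support, for every $\xi'>0$ there is $c>0$ with $g(x)\ge ce^{-(\kappa+\xi')x^2/2}$ for all $x$. With $\xi'=\xi/(3+3u_1)$, we get $e^{-\kappa x^2/2}/g(x)\le C\delta^{-\xi}$ for $|x|\le x_0$. Hence
$$\mathsf h(g_{\Pi_1},g)^2\le\int_{|x|\le x_0}\frac{g_{\widetilde\nu}^2}g+\int_{|x|>x_0}|g_{\widetilde\nu}|\le CL^{5/2}\delta^{2-3\xi}.$$

**Step 4: normalization.** Let $\Pi_2=\Pi_1/\Pi_1(\mathbb R_+)$. Then $\mathsf h(g_{\Pi_2},g_{\Pi_1})\le2\delta^{1-\xi}$. For small $\delta$ we thus have $\mathsf h(g_{\Pi_2},g)<\delta^{1-2\xi}$ and $\Pi_2(\{0\})\ge\Lambda/2$. Since $P_\Pi$ has no atom, $\|P_{\Pi_2}-P_\Pi\|_1\ge\Lambda$.

Let $\Pi'$ be the image of $\Pi_2$ under the projection onto $[1/v,v]$. As $v\to\infty$, $g_{\Pi'}\to g_{\Pi_2}$ in $\mathbb L^1$ and $P_{\Pi'}\to P_{\Pi_2}$ weakly. Total variation is lower semicontinuous under weak convergence. So $\Pi'$ has the required properties for large $v$. □

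### 6.6 Proof of Theorem 4.3

*Upper bound.* We use the endpoint $b$ of the class in (5). Assumption $(H_4)$ holds with $\theta=1$ and $M=b+1/a$.

By (4) with $\kappa=0$,
$$\langle\phi_u,\varphi_{2j}\rangle=\frac{c_j}{\sqrt{1+u}}\Big(\frac{u-1}{u+1}\Big)^j,$$
and the odd coefficients vanish. So the squared bias of (8) is at most $Ce^{-cm}$, uniformly on $\mathcal G_{a,b}$. Moreover $|\widehat a_j-\langle f,\varphi_j\rangle|\le\|\widehat P-P_\Pi\|_1$. Section 6.3 and Proposition 3.3(iii) give
$$\mathbb E\|\widehat f-f\|^2\le Ce^{-cm}+Cm\,\big(n^{-1/2}\log^5n\big)^{2\alpha}\log^3n\le Cn^{-\alpha}\log^{15}n.$$
The argument also applies under $(H_1')$, which completes the proof of Proposition 5.1.

*Lower bound.* Let $\Psi$ be the inverse of the map $\Phi$ of Section 6.4.2. It extends continuously to the unit circle, which it maps onto $[a,b]$. For $k\ge0$, define a measure $\nu_k$ on $[a,b]$ by
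$$\int q\,d\nu_k=\frac1{2\pi i}\int_{|\zeta|=1}q(\Psi(\zeta))\,\frac{d\zeta}{\zeta^{k+1}}.$$
These measures are real by symmetry. The measure $\nu_0$ is a probability, and $|\nu_k|\le\nu_0$. For $k\ge1$, $\nu_k$ has total mass zero. Hence
$$\Pi_0=\tfrac12(\mathbf e_b+\nu_0),\qquad\Pi_1=\Pi_0+\tfrac12\nu_k$$
are probability measures on $[a,b]$.

Moving the contour towards $|\zeta|=R$ gives $|\int q\,d\nu_k|\le R^{-k}\|q\|_D$ for $q\in\mathcal H$. Thus $|m_j(\nu_k)|\le\min(R^{-k},(1-\kappa)^j)$. We also have $g_{\Pi_0}(x)\ge ce^{-\kappa x^2/2}$. By (21) and Parseval's identity,
$$\mathsf h(g_{\Pi_1},g_{\Pi_0})^2\le C\int e^{\kappa x^2/2}g_{\nu_k}^2\le C\sum_jm_j(\nu_k)^2\le CkR^{-2k}.$$
Let $k$ be the smallest integer with $R^{2k}\ge n\log^2n$. Then $n\,\mathsf h(g_{\Pi_1},g_{\Pi_0})^2\to0$.

The function $1/\Psi$ has exactly one pole in the annulus. It is simple and has modulus $R^\alpha$. Moving the contour past it shows that $|\int u^{-1}d\nu_k|\ge cR^{-\alpha k}$ for large $k$. On the other hand,
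$$\int u^{-1}d\nu_k=\int_0^\infty t\,f_{\nu_k}^*(t)\,dt,\qquad|f_{\nu_k}^*(t)|\le e^{-at^2/2}.$$
Split this integral at $t^2=2k(\log R)/a$, and apply the Cauchy–Schwarz inequality to the first part. This gives
$$cR^{-\alpha k}\le Ck^{3/4}\|f_{\nu_k}\|+R^{-k}/a.$$
Since $\alpha<1$, we conclude that $\|f_{\Pi_1}-f_{\Pi_0}\|^2\ge ck^{-3/2}R^{-2\alpha k}\ge cn^{-\alpha}\log^{-4}n$. The lower bound follows from (A3). □

## 7 Appendix

**(A1) Factorization and Harnack's inequality** (Garnett (1981)). Let $q\not\equiv0$ be bounded and analytic on the unit disc. Its zeros satisfy $\sum(1-|\zeta|)<\infty$. The quotient of $q$ by the Blaschke product of these zeros has no zero and has the same supremum norm as $q$. A nonnegative harmonic function $v$ on the disc satisfies $v(z)\le v(0)(1+|z|)/(1-|z|)$.

**(A2) Harmonic measure** (Garnett and Marshall (2005)). Let $p$ be bounded and analytic on a finitely connected domain bounded by segments, lines or circular arcs. Then $\log|p|$ at a point is at most the integral of its boundary upper limit against harmonic measure at that point. The harmonic measure of a common part of the boundary increases with the domain. In particular, if $p$ is bounded on the strip $0\le\operatorname{Im}\zeta\le1$, with bounds $A_0$ and $A_1$ on the two edges, then $|p|\le A_0^{1-t}A_1^t$ on $\operatorname{Im}\zeta=t$ (the three-lines theorem).

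**(A3) Two-point bounds** (Tsybakov (2009)). Consider $n$ i.i.d. observations from $g_0$ or $g_1$, with parameters $F_0$ and $F_1$ in a normed space. Put $\mathsf h=\mathsf h(g_0,g_1)$. Every estimator satisfies
$$\max_{i=0,1}\mathbb E_i\|\widetilde F-F_i\|\ge\tfrac12\|F_0-F_1\|\,(1-\sqrt n\,\mathsf h).$$
Both error probabilities of the likelihood ratio test are at most $e^{-n\mathsf h^2/2}$.

**(A4) Decoupling** (Berbee (1979)). Take $N$ terms of a stationary sequence at mutual distances at least $q$. On every event, their joint law differs from the product of their marginals by at most $(N-1)\beta_q$. Adding independent i.i.d. noise does not increase $\beta_q$.
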